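# Long Cycles in Random Graph Covers: A Phase Transition of the Modified Bethe Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract—** The normal factor graph (NFG) that defines the modified Bethe permanent merges row $i$ of a matrix with column $i$. A configuration of one of its graph covers is therefore a permutation, and one can ask when this permutation has long cycles. We answer this for uniformly random $M$-covers as $M\to\infty$. The matrix can be any fixed positive matrix of size $n\ge4$ with a maximum-weight permutation on its diagonal; a class of sparse matrices is also allowed. The answer depends on an explicit spectral radius $\kappa$. The number of points on cycles of length at least three is bounded in probability if $\kappa<1$ and is $o(M)$ if $\kappa=1$. If $\kappa>1$, these points form a positive fraction, which is given by a fixed point of the sum-product algorithm, and the cycle lengths follow the Poisson–Dirichlet law. The permanent of the cover has the order of the $M$-th power of the modified Bethe permanent if $\kappa<1$, and is larger by a factor of order $\sqrt M$ if $\kappa>1$.

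## I. INTRODUCTION

The permanent of a nonnegative $n\times n$ matrix $\Theta=(\theta_{ij})$ is the total weight of all permutations:
$$\operatorname{perm}(\Theta)=\sum_{\sigma\in S_n}\operatorname{wt}(\sigma),\qquad \operatorname{wt}(\sigma)=\prod_i\theta_{i\sigma(i)}.\tag{1}$$
The Bethe permanent [2] approximates it using an NFG with one node per row and one per column. Vatedka and Vontobel [1] merged the nodes of row $i$ and column $i$ and bundled the resulting parallel edges. The Bethe approximation on their NFG $\mathsf N_{\rm MB}(\Theta)$ is the modified Bethe permanent $\operatorname{perm}_{\rm MB}(\Theta)$. They analyzed it for $n=3$ and showed that its free energy function is not convex for $n>3$.

A Bethe approximation is the growth rate of the average partition sum of graph covers [3]. In a cover of the original NFG, rows and columns are unrelated sets. In a cover of $\mathsf N_{\rm MB}(\Theta)$ they are identified, so a configuration has cycles. We ask: *for which matrices are there long cycles, and how long are they?*

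Let $G=([n],E)$ be the graph that joins $i\ne j$ when $\theta_{ij}>0$. Throughout, $\Theta$ is fixed and satisfies two assumptions.

- **(A1)** The diagonal is positive, $\theta_{ij}>0$ if and only if $\theta_{ji}>0$, and $G$ is connected with minimum degree at least three.
- **(A2)** The identity is a maximum-weight permutation, or $\Theta$ is symmetric.

Every positive matrix with $n\ge4$ satisfies both after the reordering recommended in [1].

A random $M$-cover $\tilde G$ has vertex set $[n]\times[M]$ and an independent uniform perfect matching above each edge of $G$. The matrix $\tilde\Theta$ inherits the diagonal entries and edge weights of $\Theta$. Then $Z=\operatorname{perm}(\tilde\Theta)$ is the partition sum of a random $M$-cover of $\mathsf N_{\rm MB}(\Theta)$. Given $\tilde G$, draw a permutation $\sigma$ of its vertices with probability $\operatorname{wt}(\sigma)/Z$. Call a cycle *long* if its length is at least three, and let $L$ be the number of points on long cycles.

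Write $ij$ for the arc from $i$ to $j$, let $\partial i$ be the set of neighbors of $i$, and put $w_{ij}=\theta_{ij}\theta_{ji}$. Let $c^\circ$ be the unique positive solution of
$$1/c^\circ_{ij}=\theta_{ii}+\sum_{k\in\partial i\setminus j}w_{ik}c^\circ_{ki}.\tag{2}$$
Define a matrix $K$, indexed by arcs, by $K_{ij,ki}=c^\circ_{ij}\theta_{ki}$ for $k\in\partial i\setminus j$, with all other entries zero. Let $\kappa$ be its spectral radius.

**Theorem 1.** *Under (A1) and (A2), the following hold as $M\to\infty$.*

*(a) If $\kappa<1$, then $L$ and $\ln\big(Z/\operatorname{perm}_{\rm MB}(\Theta)^M\big)$ are bounded in probability.*

*(b) If $\kappa=1$, then $L/M\to0$ in probability.*

*(c) If $\kappa>1$, then $L/(nM)$ converges in probability to the constant $\varrho>0$ in (7). The ordered lengths of the long cycles, divided by $L$, converge in distribution to the Poisson–Dirichlet law $\mathrm{PD}(1)$. Their conditional law given $\tilde G$ has the same limit in probability. Moreover, $Z/\big(\sqrt M\operatorname{perm}_{\rm MB}(\Theta)^M\big)$ converges in distribution to an almost surely positive random variable.*

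For a $d$-regular graph with unit edge weights and diagonal weight $\theta$, the threshold is $\theta=d-2$. We do not determine the exact order of $L$ at $\kappa=1$.

The law of $\sigma$ is known as a spatial random permutation, a model motivated by Bose–Einstein condensation. On the cubic lattice, a transition to Poisson–Dirichlet cycles was observed numerically in [4]. Rigorous results on lattices include short cycles for large fixed-point weight [5] and long-range order for small fixed-point weight [6], [7]. The threshold and limit law are known for continuum models in which the positions are averaged over [8], [9]. For the interchange process and related loop models, see [10], [11] for Poisson–Dirichlet laws and [12], [13] for macroscopic cycles on sparse random graphs. To our knowledge, Theorem 1 is the first determination of a nontrivial critical point, and of the density of macroscopic cycles, for the weights (1) on graphs of bounded degree.

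The closest work on covers concerns matchings. Lelarge [14] found their exponential growth rate. Greenhill, Janson and Ruciński [15] obtained limit laws for the number of perfect matchings over two cubic base graphs, and left the second-moment optimization as a conjecture for higher degrees. We follow their general plan. Two ingredients let us solve the optimization problems that arise in our model.

- In suitable coordinates, a step of the sum-product algorithm (SPA) is an addition followed by an inversion in three-dimensional Minkowski space. This yields the threshold and the uniqueness and nondegeneracy of the minimizer.
- Exchanging edges between two permutations rules out a free energy barrier between minimizers. The exchange is the encoding of Jerrum and Sinclair [16], and its use is similar in spirit to cluster swapping [17]. It reduces the second-moment problem to a local calculation.

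Section II sets up the counting. Sections III and IV solve the first- and second-moment optimization problems. Section V derives a limit law for the partition sum, Section VI proves Theorem 1, and Section VII treats regular graphs.

## II. GRAPH COVERS AND TYPES

A permutation gives each vertex above $i$ a *state*. The state is $*$ if the vertex is fixed, and $(k,j)$ if its predecessor lies above $k$ and its successor above $j$. An edge above $e=\{i,j\}$ has one of four states: $0$ (unused), $2$ (a transposition), $i\to j$, or $j\to i$. These are the symbols $00,11,10,01$ of [1]. The state of a vertex determines the states of its edges. We call $i\to j$, and $(k,j)$ with $k\ne j$, *flow states*. They occur exactly on long cycles.

The local marginal polytope $\mathcal B$ consists of the families $\nu$ of distributions $\nu_i,\nu_e$ on these states such that $\nu_i$ induces $\nu_e$ whenever $i\in e$. Put $g_i(*)=\theta_{ii}$ and $g_i(k,j)=\theta_{ij}$. Once its degree-two nodes are absorbed, $\mathsf N_{\rm MB}(\Theta)$ has the Bethe free energy function
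$$F(\nu)=\sum_{i}\sum_x\nu_i(x)\ln\frac{\nu_i(x)}{g_i(x)}-\sum_e\sum_x\nu_e(x)\ln\nu_e(x).\tag{3}$$
We write $\Phi=-\min_{\mathcal B}F=\ln\operatorname{perm}_{\rm MB}(\Theta)$.

For $r$-tuples of permutations of one cover, product alphabets and product weights give a polytope $\mathcal B_r$ and a function $F_r$. We also need *partial* permutations, that is, matchings in the bipartite graph of $\tilde\Theta$. For these we allow $k$ or $j$ to be $\varnothing$ and put $g_i(k,\varnothing)=1$. This gives a polytope $\bar{\mathcal B}_r$ on which $F_r$ is continuous. Its face with no unmatched rows is $\mathcal B_r$.

The *type* of a tuple is its family of empirical state distributions. Suppose that $M\nu$ is integral. Choosing the vertex states and then matching half-edges with equal states shows, as in [3], that the expected total weight of the tuples of type $\nu$ is
$$W(\nu)=\frac{\prod_i\binom{M}{M\nu_i}\prod_xg_i(x)^{M\nu_i(x)}}{\prod_e\binom{M}{M\nu_e}}=e^{-MF_r(\nu)+O(\ln M)}.\tag{4}$$
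There are polynomially many types.

Let $\mathbb P_r$ choose $(\tilde G,\sigma_1,\dots,\sigma_r)$ with probability proportional to $\prod_l\operatorname{wt}(\sigma_l)$. Under $\mathbb P_r$, given the vertex states, the half-edges with equal joint states above each edge are matched uniformly, independently for different edges and states. The symbol $\mathbb E$ refers to the uniform cover.

Call $ki$ a *predecessor* of $ij$ if $k\ne j$. By (A1), this relation defines a strongly connected digraph on the arcs [18]. We refer to this fact as *irreducibility*. The numbers $\omega_{kij}=\nu_i(k,j)$, $k\ne j$, form a circulation on this digraph, with throughput $\omega_{ij}=\nu_{\{i,j\}}(i\to j)$ at the arc $ij$. Its total mass is denoted by $|\omega|$. For the type of a permutation, $|\omega|=L/M$.

## III. THE MINIMIZER OF THE FREE ENERGY FUNCTION

### A. The Support of a Minimizer

**Lemma 1.** *At a minimizer $\nu$ of $F$, all non-flow states have positive probability. The flow states either all have probability zero or all have positive probability.*

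*Proof.* For $\mu\in\mathcal B$,
$$F((1-\epsilon)\nu+\epsilon\mu)=F(\nu)+\Delta(\mu)\,\epsilon\ln\epsilon+O(\epsilon),$$
where
$$\Delta(\mu)=\sum_i\mu_i\{x:\nu_i(x)=0\}-\sum_e\mu_e\{x:\nu_e(x)=0\}.$$
Hence $\Delta(\mu)\le0$ for every $\mu$.

Let $U=\{i:\nu_i(*)=0\}$ and $D=\{e:\nu_e(0)=0\}$. Taking $\mu$ to be the identity gives $|U|\le|D|$. The edges of $D$ have both ends in $U$, and each vertex meets at most two of them. So $(U,D)$ is a disjoint union of cycles.

If $U=\emptyset$, then $\nu_e(2)>0$ for every $e$. Otherwise the transposition along $e$ would have $\Delta=2-1>0$.

Suppose that $U\ne\emptyset$. On each cycle of $(U,D)$, the point $\nu$ is a mixture of the two orientations, and the vertex and edge entropies cancel. All other edges at $U$ are unused. We modify $\nu$ on all these cycles, using (A2).

If the identity has maximum weight, make the vertices of $U$ fixed points. This does not increase $F$. The new minimizer has $U=\emptyset$ but $\nu_e(2)=0$ for some $e$, a contradiction. If $\Theta$ is symmetric, give each edge of $D$ the states $0$ and $2$ with probability $1/2$ each. This leaves $F$ unchanged. The new minimizer has $D=\emptyset\ne U$, again a contradiction. The first claim follows.

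Finally, let $\mu$ be a small strictly positive circulation, completed by fixed points. Then $\Delta(\mu)$ is the $\mu$-mass of the transitions $kij$ for which $\nu$ has $\omega_{kij}=0$ and $\omega_{ki}>0$. So there are no such transitions, and irreducibility gives the second claim. ∎

### B. Fixed Points of the SPA

Normalize the message from $i$ towards $j$ to have value $1$ at the state $0$. Let $a_{ij},b_{ij},c_{ij}$ be its values at $i\to j$, $j\to i$ and $2$, before the edge weights are applied. In formulas for an arc $ij$, sums over $k$ range over $\partial i\setminus j$. Put $\delta=c-ab$ and
$$A_{ij}=\sum_k\theta_{ki}a_{ki},\qquad B_{ij}=\sum_k\theta_{ik}b_{ki},\qquad S_{ij}=\theta_{ii}+\sum_kw_{ik}\delta_{ki}.$$
The fixed-point equations of [1, Sec. III] become, on every arc,
$$c=\frac1{S+AB},\qquad a=cA,\qquad b=cB.\tag{5}$$
They imply $\delta=c^2S$. The vertex beliefs are given by
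$$\nu_i(*):\nu_i(j,j):\nu_i(k,j)\;=\;\theta_{ii}\;:\;w_{ij}c_{ji}\;:\;\theta_{ki}a_{ki}\theta_{ij}b_{ji}\qquad(k\ne j).\tag{6}$$
The *rescaling* $(a,b,c)\mapsto(\lambda a,b/\lambda,c)$, with the same $\lambda>0$ on all arcs, preserves (5) and all beliefs.

A stationary point of $F$ with positive entries comes from a positive solution of (5) [19]. Likewise, an interior stationary point of $F$ on the flow-free face comes from a solution with $a=b=0$, that is, from (2).

Equation (2) has a positive solution by Brouwer's theorem. In logarithmic coordinates, its update map has a Jacobian whose absolute row sums are everywhere less than one. The solution is therefore unique. Denote its beliefs by $\nu^\circ$.

**Lemma 2.** *If (5) has a positive solution, then $\kappa>1$, and the solution is unique up to rescaling.*

*Proof.* For an arc $ij$, put $p_k=\theta_{ki}a_{ki}/A_{ij}$ and $q_k=\theta_{ik}b_{ki}/B_{ij}$. These are probability vectors with entries in $(0,1)$. The ratio $t=\delta/(ab)$ satisfies
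$$t_{ij}=\frac{\theta_{ii}}{A_{ij}B_{ij}}+\sum_kp_kq_k\,t_{ki}.$$
If $\min t\le0$, the right side exceeds $\min t$ on every arc, which is impossible. So $\delta>0$.

Put $s=\sqrt\delta$, $R=\sqrt S$, $\xi=(a,b,s)$ and $\Xi=(A,B,R)$. Let $Q(a,b,s)=ab+s^2$, a quadratic form of signature $(2,1)$. Then (5) reads
$$\xi=c\,\Xi,\qquad c=1/Q(\Xi).\tag{8}$$
The flow-free solution $\xi^\circ=(0,0,\sqrt{c^\circ})$ also satisfies (8). For any two solutions, expanding $Q$ gives
$$Q(\xi-\xi')=cc'\,Q(\Xi-\Xi').\tag{9}$$
Since $R_{ij}$ is the length of the vector $(\sqrt{\theta_{ii}},(\sqrt{w_{ik}}s_{ki})_k)$, the triangle inequality gives
$$(R_{ij}-R'_{ij})^2\le\sum_kw_{ik}(s_{ki}-s'_{ki})^2.\tag{10}$$
As $\theta_{ii}>0$, equality requires $s_{ki}=s'_{ki}$ for all $k$.

*The threshold.* Let $h=Q(\xi-\xi^\circ)/b=a+(s-s^\circ)^2/b>0$. By (9) and (10),
$$h_{ij}=c^\circ_{ij}\Big(A_{ij}+\frac{(R_{ij}-R^\circ_{ij})^2}{B_{ij}}\Big)\le c^\circ_{ij}\sum_k\theta_{ki}\Big(a_{ki}+q_k\frac{(s_{ki}-s^\circ_{ki})^2}{b_{ki}}\Big)\le(Kh)_{ij}.$$
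Equality on all arcs would force $s=s^\circ$, hence $R=R^\circ$, $c=c^\circ$ and $ab=c-s^2=0$. So some inequality is strict. Pairing with the positive left Perron vector of $K$ gives $\kappa>1$.

*Uniqueness.* Let $\xi'$ be another positive solution. Rescale it by the smallest $\lambda$ for which, on all arcs,
$$a\le a',\qquad b\ge b',\qquad(s-s')^2\le(a'-a)(b-b').$$
This $\lambda$ exists, since the conditions are closed, hold for large $\lambda$ and fail for small $\lambda$. By minimality, the third inequality is tight on some arc $ij$. On that arc, (9) and (10) give
$$\begin{aligned}(A'-A)(B-B')&=(R-R')^2\le\sum_kw_{ik}(s_{ki}-s'_{ki})^2\\&\le\sum_kw_{ik}(a'_{ki}-a_{ki})(b_{ki}-b'_{ki})\le(A'-A)(B-B').\end{aligned}$$
Thus every predecessor of $ij$ is tight and has $s=s'$. By irreducibility this holds on all arcs. It follows that $R=R'$, $c=c'$ and $ab=a'b'$. Together with $(a'-a)(b-b')=0$, this gives $\xi=\xi'$. ∎

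### C. The Threshold

**Proposition 1.** *The function $F$ has a unique minimizer $\nu^*$. If $\kappa\le1$, then $\nu^*=\nu^\circ$. If $\kappa>1$, then (5) has a positive solution, and $\nu^*$ is given by (6).*

The constant in Theorem 1 is
$$\varrho=\frac1n\sum_i\sum_{k\ne j}\nu^*_i(k,j).\tag{7}$$

*Proof.* By Lemmas 1 and 2, it suffices to show that $\nu^\circ$ is not a minimizer when $\kappa>1$. Parameterize $\mathcal B$ near $\nu^\circ$ by $u=(\nu_e(2)-\nu^\circ_e(2))_e$ and the circulation $\omega\ge0$. Then $F$ is $\sum\omega_{kij}\ln(\omega_{kij}/\omega_{ij})$ plus a smooth function. At the origin, the derivative of the smooth part with respect to $\omega_{kij}$ is
$$\ln\frac{\theta_{ii}\,\nu^\circ_{\{i,j\}}(0)}{\theta_{ij}\,\nu_i^\circ(*)}=-\ln(\theta_{ij}c^\circ_{ij}),$$
by (2) and (6).

Let $v$ be the right Perron vector of $K$. Then $\hat K_{ij,ki}=K_{ij,ki}v_{ki}/(\kappa v_{ij})$ is a stochastic matrix. Using conservation of flow, we obtain
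$$F(u,\omega)=F(u,0)-|\omega|\ln\kappa+\sum\omega_{kij}\ln\frac{\omega_{kij}}{\omega_{ij}\hat K_{ij,ki}}+O\big(|\omega|(|u|+|\omega|)\big).\tag{11}$$
The sum is a weighted relative entropy, so it is nonnegative. It vanishes on multiples of the stationary circulation of $\hat K$. If $\kappa>1$, a small such multiple decreases $F$. ∎

### D. Linearization

Call a state *active* if it has positive probability under $\nu^*$. Let $\mathcal B_r^*$ be the face of $\mathcal B_r$ on which all $r$ permutations use only active states. Put $\chi=1$ if $\kappa>1$, and $\chi=0$ otherwise.

Let $\mathcal H_i\subset L^2(\nu_i^*)$ and $\mathcal H_e\subset L^2(\nu_e^*)$ be the spaces of mean-zero functions. For $k\ne j$, let $T_{ij,ki}:\mathcal H_{\{k,i\}}\to\mathcal H_{\{i,j\}}$ be conditional expectation under $\nu_i^*$. These blocks form a matrix $T$ indexed by arcs. Let $T^{(2)}$ be the matrix with blocks $T_{ij,ki}\otimes T_{ij,ki}$. The link between such matrices and the Bethe Hessian is due to Watanabe and Fukumizu [20].

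**Lemma 3.** *The spectral radius of $T^{(2)}$ is less than one, and $\dim\ker(I-T)=\chi$. The Hessians of $F$ on $\mathcal B_1^*$ at $\nu^*$, and of $F_2$ on $\mathcal B_2^*$ at $\nu^*\otimes\nu^*$, are nonsingular. Moreover,*
$$\dim\mathcal B_1^*=\sum_i\dim\mathcal H_i-\sum_e\dim\mathcal H_e+\chi.$$

*Proof.* Restrict the SPA to active states, and multiply its messages by $1+\epsilon m_{ki}$, with $m_{ki}\in\mathcal H_{\{k,i\}}$. To first order and up to normalization, the updated messages are multiplied by $1+\epsilon(Tm)_{ij}$. So $T$ is the Jacobian of the SPA, and we may compute it in any coordinates on each arc.

*The case $\kappa\le1$.* In the coordinates $\ln c$, the blocks are the scalars $-c^\circ_{ij}w_{ik}c^\circ_{ki}$. Their absolute row sums are less than one, which proves the first two claims.

*The case $\kappa>1$.* Use the coordinates $(x,y,z)=(da/a,\,db/b,\,ds/\sqrt{ab})$, and define $(\bar x,\bar y,\bar z)$ in the same way from $(A,B,R)$. Put $r_k=\sqrt{w_{ik}}s_{ki}/R_{ij}$, so that $\sum_kr_k^2<1$. Then
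$$\bar x=\sum_kp_kx_{ki},\qquad\bar y=\sum_kq_ky_{ki},\qquad\bar z=\sum_kr_k\sqrt{p_kq_k}\,z_{ki}.\tag{12}$$
Define $\phi\in(0,\pi/2)$ by $\cos^2\phi=cAB$. Differentiating (8) gives
$$x-y=\bar x-\bar y,\qquad\begin{pmatrix}\frac{x+y}2\\ z\end{pmatrix}=\begin{pmatrix}-\cos2\phi&-\sin2\phi\\-\sin2\phi&\cos2\phi\end{pmatrix}\begin{pmatrix}\frac{\bar x+\bar y}2\\ \bar z\end{pmatrix}.\tag{13}$$
This map preserves both $x^2+y^2+2z^2$ and $xy+z^2$.

In the coordinates $(x,y,\sqrt2z)$ we therefore have $T_{ij,ki}=O_{ij}\operatorname{diag}(p_k,q_k,r_k\sqrt{p_kq_k})$, with $O_{ij}$ orthogonal. Hence $\|\sum_kT_{ij,ki}T_{ij,ki}^{\mathsf T}\|<1$. The matrix $T^{(2)}$ maps a family of matrices $(X_{ki})$ to $(\sum_kT_{ij,ki}X_{ki}T_{ij,ki}^{\mathsf T})$. It is thus a strict contraction for the maximum of the operator norms.

Rescaling gives the fixed vector of $T$ that equals $(1,-1,0)$ on every arc. Given any fixed vector, add the smallest real multiple of this one for which $x\ge0\ge y$ and $z^2\le x|y|$ on all arcs. Some arc is tight in the last inequality. On such an arc, (12) and (13) give
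$$\bar x|\bar y|=\bar z^2\le\Big(\sum_kr_k^2\Big)\sum_kp_kq_kx_{ki}|y_{ki}|\le\Big(\sum_kr_k^2\Big)\bar x|\bar y|.$$
So $\bar x\bar y=0$, and all predecessors have $xy=z=0$. By irreducibility this holds on all arcs. Since $\sin2\phi\ne0$, (13) now gives $x+y=0$, and the vector vanishes. Thus $\ker(I-T)$ is spanned by the rescaling vector.

*The Hessians.* Write a tangent vector of $\mathcal B_1^*$ as $(\nu_i^*f_i,\nu_e^*f_e)$, with $f_i\in\mathcal H_i$ and $f_e\in\mathcal H_e$. The constraints say that $f_e$ is the conditional expectation of $f_i$ for $i\in e$. The Hessian is $\sum_i\|f_i\|^2-\sum_e\|f_e\|^2$. For a null vector there are Lagrange multipliers $m$ with
$$f_i=\sum_{k\in\partial i}m_{ki},\qquad f_{\{i,j\}}=m_{ij}+m_{ji}.$$
The constraints then give $m=Tm$. This $f$ is the relative change of the beliefs under the message perturbation $m$. Rescaling does not change the beliefs, so $f=0$.

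The same calculation identifies the linear dependencies among the constraints with $\ker(I-T)$, which gives the dimension formula. For $F_2$, each space $\mathcal H$ is replaced by $\mathcal H\oplus\mathcal H\oplus(\mathcal H\otimes\mathcal H)$, and $T$ by $T\oplus T\oplus T^{(2)}$. Since $T^{(2)}$ has no nonzero fixed vector, the argument applies again. ∎

## IV. TWO PERMUTATIONS ON ONE COVER

### A. An Upper Bound for Almost Every Cover

Call an event *negligible* if its probability is $o(e^{-CM})$ for every constant $C$. All partition sums considered here are at most $e^{O(M)}$, so negligible events do not affect the exponential rates of their expectations. Let $Z^+\ge Z$ be the total weight of the partial permutations with at most one unmatched row.

**Lemma 4.** *For every $\epsilon>0$, the event $Z^+>e^{M(\Phi+\epsilon)}$ is negligible.*

*Proof.* We use the locality of matching polynomials, as in [21]. For $0<t\le1$, let $Z_t$ be the total weight of all partial permutations, with a factor $t$ for each unmatched row. By the Heilmann–Lieb theorem [22], $Z_t=\prod_{l=1}^{nM}(t+\lambda_l)$, where the $\lambda_l$ lie in an interval $[0,C]$ that depends only on $\Theta$.

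By Newton's identities, the power sums of the $\lambda_l$ are, up to constant factors, the coefficients of the logarithm of the matching generating function. Each is therefore a sum of contributions from connected subgraphs of bounded size.

Consider any sequence of covers in which, for every $\ell$, only $o(M)$ vertices lie on cycles of length at most $\ell$. Along it, each power sum divided by $M$ has a limit that depends only on $\Theta$. Approximating $\ln(t+\cdot)$ by polynomials shows that $M^{-1}\ln Z_t$ converges to a constant $\Phi_t$, the same for all such sequences. Hence there are $\ell$ and $\eta>0$ such that, for large $M$, we have $|M^{-1}\ln Z_t-\Phi_t|\le\epsilon/3$ unless at least $\eta M$ vertices lie on cycles of length at most $\ell$.

In the exceptional case, since degrees are bounded, there are $m=\lfloor\eta'M\rfloor$ disjoint such cycles, for a fixed $\eta'\in(0,1/(2\ell))$. Any specified $j\le M/2$ edges are present with probability at most $(2/M)^j$. So the exceptional case has probability at most $\big(\sum_{j\le\ell}(2n)^j\big)^m/m!$, and is negligible.

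In particular, $\Phi_t\le\liminf M^{-1}\ln\mathbb EZ_t$. By (4), this is at most $\max_{\nu\in\bar{\mathcal B}_1}\big(-F(\nu)+\operatorname{def}(\nu)\ln t\big)$, where $\operatorname{def}(\nu)$ is the mass of unmatched rows. By compactness, this maximum tends to $\Phi$ as $t\downarrow0$. Choose $t$ with $\Phi_t\le\Phi+\epsilon/3$, and use $Z^+\le Z_t/t$. ∎

### B. Uniqueness of the Minimizer

**Proposition 2.** *The point $\nu^*\otimes\nu^*$ is the unique minimizer of $F_2$ on $\mathcal B_2$.*

*Proof.* Let $\beta\in\mathcal B_2$ be rational, and let $\nu$ be one of its two marginals. On each cover, the weight of the pairs of type $\beta$ is at most $Z^+$ times the weight of the permutations of type $\nu$. By (4) and Lemma 4,
$$F_2(\beta)\ge F(\nu)-\Phi.$$
By continuity this holds for all $\beta\in\mathcal B_2$. Since $F_2(\nu^*\otimes\nu^*)=-2\Phi$, the product is a minimizer. Every minimizer has both marginals equal to $\nu^*$, and so lies in $\mathcal B_2^*$. By Lemma 3, the product is isolated among the minimizers.

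Suppose that $\beta$ is another minimizer. Choose a sphere $\Gamma$ in $\mathcal B_2$, centered at the product, that contains no minimizer and has $\beta$ outside it. By compactness there are $\epsilon>0$ and a neighborhood $\mathcal S$ of $\Gamma$ in $\bar{\mathcal B}_2$ such that
$$F_2\ge-2\Phi+3\epsilon\quad\text{on }\mathcal S.$$
Choose a rational $\gamma\in\mathcal B_3$ so close to $\beta\otimes\nu^*$ that $F_3(\gamma)\le-3\Phi+\epsilon$, its $(1,2)$-marginal is outside $\Gamma$, and its $(3,2)$-marginal is inside $\Gamma$. Let $M\to\infty$ through values for which $M\gamma$ is integral.

Take a triple $(\sigma_1,\sigma_2,\sigma_3)$ of type $\gamma$. View $\sigma_1$ and $\sigma_3$ as perfect matchings of the bipartite graph of $\tilde\Theta$. Their symmetric difference consists of alternating cycles, which we process in the order of their least vertices. Write the current cycle as $e_1,f_1,\dots,e_\ell,f_\ell$, starting at its least vertex, with $e_j\in\sigma_1$. For $s=1,\dots,\ell$, define matchings $\tau,\tau'$ whose edges on this cycle are
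$$\tau:\ \{f_1,\dots,f_{s-1},e_{s+1},\dots,e_\ell\},\qquad\tau':\ \{e_1,\dots,e_{s-1},f_s,\dots,f_{\ell-1}\}.$$
On earlier cycles put $(\tau,\tau')=(\sigma_3,\sigma_1)$, and elsewhere put $(\tau,\tau')=(\sigma_1,\sigma_3)$. Each of $\tau,\tau'$ has one unmatched row, and
$$\operatorname{wt}(\sigma_1)\operatorname{wt}(\sigma_3)\le C\operatorname{wt}(\tau)\operatorname{wt}(\tau').$$

The type of $(\tau,\sigma_2)$ moves in steps of size $O(1/M)$ from outside $\Gamma$ to inside it, and its unmatched mass is $O(1/M)$. For large $M$ it therefore visits $\mathcal S$. Map the triple to $(\tau,\sigma_2,\tau')$ at the first visit.

This map is $O(M^2)$-to-one. Indeed, $\tau$, $\tau'$ and the two omitted edges $e_s,f_\ell$ determine all alternating cycles and identify the current one. The edge $e_s$ tells which edges of that cycle belong to $\sigma_1$, and the order tells which other cycles have been exchanged.

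Let $Z_{\mathcal S}$ be the total weight of the pairs with type in $\mathcal S$. By (4) and Lemma 4,
$$e^{M(3\Phi-\epsilon)}\le M^{O(1)}\,\mathbb E[Z_{\mathcal S}Z^+]\le M^{O(1)}e^{M(2\Phi-3\epsilon)}e^{M(\Phi+\epsilon)}.$$
This is false for large $M$. ∎

Both Hessians in Lemma 3 are now known to be positive definite.

## V. THE PARTITION SUM OF A RANDOM COVER

Let $Z^*$ be the total weight of the permutations that use only active states. Thus $Z^*=Z$ if $\kappa>1$. If $\kappa\le1$, then $Z^*$ is the total weight of the involutions.

We use small subgraph conditioning in the following form [23, Thm. 9.12]. Let $Y\ge0$ and countably many counts $X_\alpha$ be functions of the cover, and let $\lambda_\alpha>0$ and $\zeta_\alpha>-1$. Suppose that:

1. the $X_\alpha$ converge jointly to independent Poisson variables $N_\alpha$ with means $\lambda_\alpha$;
2. under the law biased by $Y$, the same holds with means $\lambda_\alpha(1+\zeta_\alpha)$;
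3. $\mathbb EY^2/(\mathbb EY)^2\to\exp\big(\sum_\alpha\lambda_\alpha\zeta_\alpha^2\big)<\infty$.

Then $Y/\mathbb EY$ converges in distribution to $\prod_\alpha(1+\zeta_\alpha)^{N_\alpha}e^{-\lambda_\alpha\zeta_\alpha}$, which is almost surely positive.

**Proposition 3.** *For some $C>0$,*
$$\mathbb EZ^*\sim CM^{\chi/2}e^{M\Phi},\qquad\frac{\mathbb E(Z^*)^2}{(\mathbb EZ^*)^2}\to\det(I-T^{(2)})^{-1/2}.$$
*Moreover, $Z^*/\mathbb EZ^*$ converges in distribution to an almost surely positive limit.*

Determinants of this kind also appear in the average over covers studied in [24].

*Proof.* *First moment.* Near $\nu^*$ in $\mathcal B_1^*$, Stirling's formula refines (4) to
$$W(\nu)\sim C(\nu)\,M^{-(\sum_i\dim\mathcal H_i-\sum_e\dim\mathcal H_e)/2}e^{-MF(\nu)},$$
with $C(\nu)$ positive and continuous. For every $M$, the types are the points in $\mathcal B_1^*$ of a full-rank lattice, scaled by $1/M$ and translated to contain the identity type. Laplace's method [15, Thm. 2.3] contributes a factor of order $M^{\dim\mathcal B_1^*/2}$. The dimension formula of Lemma 3 gives the claim.

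*Second moment.* By Proposition 2 and Laplace's method, it suffices to sum $W(\beta)$ over the $\beta\in\mathcal B_2^*$ within $C'/\sqrt M$ of the product, and then let $C'\to\infty$. If $\beta$ has marginals $\nu,\nu'$, then (4) gives
$$W(\beta)=W(\nu)W(\nu')\frac{\prod_i\pi_i}{\prod_e\pi_e},\qquad\pi_i=\frac{\binom M{M\beta_i}}{\binom M{M\nu_i}\binom M{M\nu_i'}},$$
with $\pi_e$ defined likewise. These are hypergeometric probabilities of contingency tables with given margins. Write
$$\beta_i=\nu_i\otimes\nu'_i+M^{-1/2}(\nu_i^*\otimes\nu_i^*)f_i,\qquad f_i\in\mathcal H_i\otimes\mathcal H_i,$$
and similarly for edges. By Stirling's formula, $\pi_i\sim v_i\varphi(f_i)$ and $\pi_e\sim v_e\varphi(f_e)$, uniformly in this range. Here $\varphi$ is the standard Gaussian density, and $v_i,v_e$ are the covolumes of the lattices of possible values.

Every family of integer tables with zero margins on the edges at $i$ is induced by such a table at $i$. To see this, let $x,x'$ be nonzero active states of an edge $e\ni i$, and let $e',e''$ be two other edges at $i$. Choose active vertex states $y,y'$ that induce $x,x'$ on $e$ and use only edges in $\{e,e'\}$ and $\{e,e''\}$, respectively. Then $(1_y-1_*)\otimes(1_{y'}-1_*)$ induces the generator $(1_x-1_0)\otimes(1_{x'}-1_0)$ on $e$, and zero on every other edge.

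Consequently, the sum of $\pi_i$ over the $f_i$ with prescribed $(f_e)_{e\ni i}$ is asymptotic to $\prod_{e\ni i}v_e$ times the Gaussian density $\varphi_{\Sigma_i}((f_e)_{e\ni i})$. The covariance $\Sigma_i$ has identity diagonal blocks and off-diagonal blocks $T_{ij,ki}\otimes T_{ij,ki}$. Each $v_e$ now occurs twice in the numerator and once in the denominator. The remaining sum is thus a Riemann sum, and
$$\frac{\mathbb E(Z^*)^2}{(\mathbb EZ^*)^2}\to\int\frac{\prod_i\varphi_{\Sigma_i}((f_e)_{e\ni i})}{\prod_e\varphi(f_e)}\,df=\big[\det\Sigma\,\det(P^{\mathsf T}\Sigma^{-1}P-I)\big]^{-1/2}.$$
Here $\Sigma=\bigoplus_i\Sigma_i$, and $P$ copies each $f_e$ to both ends of $e$. The integral converges because the Hessian of $F_2$ is positive definite.

Let $J$ exchange the two ends of every edge. Then $PP^{\mathsf T}=I+J$ and $(\Sigma-I)J=T^{(2)}$. By Sylvester's determinant identity, the bracket equals
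$$|\det(PP^{\mathsf T}-\Sigma)|=\det(I-T^{(2)}).$$

*Short cycles.* Let $\alpha$ range over the classes of closed, cyclically non-backtracking walks of $G$ under rotation and reversal. Let $X_\alpha$ count the cycles of $\tilde G$ that project to $\alpha$. If $\alpha$ consists of $|\alpha|$ walks of length $\ell$, put $\lambda_\alpha=|\alpha|/(2\ell)$. Each such walk has, in expectation, $1+o(1)$ lifts that are cycles.

Biasing by $Z^*$ amounts to using $\mathbb P_1$ restricted to active states. Under this law the type tends to $\nu^*$. Prescribe edge states $x_1,\dots,x_\ell$ along a walk through $i_1,\dots,i_\ell$, with $x_0=x_\ell$. There are asymptotically $\prod_lM\nu^*_{i_l}(x_{l-1},x_l)$ choices of vertices, where the arguments denote the states of the two edges at $i_l$. Each choice forms a cycle with probability asymptotic to $\prod_l(M\nu^*_{e_l}(x_l))^{-1}$. So the expected number of lifts that are cycles tends to
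$$1+\zeta_\alpha:=\sum_{x_1,\dots,x_\ell}\prod_l\nu^*_{i_l}(x_{l-1}\mid x_l).$$
This is positive, because the all-zero term is positive.

Under both laws, the same count factorizes over disjoint cycles. A union of overlapping cycles has more edges than vertices and contributes $O(1/M)$. Convergence of factorial moments gives conditions 1 and 2; under the biased law we apply it conditionally on the type.

Finally, $\zeta_\alpha$ is the trace of the product of the blocks of $T$ along the walk. Hence, by Lemma 3,
$$\sum_\alpha\lambda_\alpha\zeta_\alpha^2=\sum_{\ell\ge1}\frac{\operatorname{tr}\big((T^{(2)})^\ell\big)}{2\ell}=-\tfrac12\ln\det(I-T^{(2)}).$$
This is condition 3. ∎

## VI. PROOF OF THEOREM 1

### A. The Number of Points on Long Cycles

By (4) and Proposition 1, the permutations whose type lies outside a fixed neighborhood of $\nu^*$ have expected total weight $O(e^{M(\Phi-\epsilon)})$ for some $\epsilon>0$. Since $Z\ge Z^*$, Proposition 3 and Markov's inequality show that the type of $\sigma$ tends to $\nu^*$ in probability. This proves (b) and the first claim of (c). The last claim of (c) follows from Proposition 3.

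Now let $\kappa<1$. By (11) and Lemma 3, there is $\epsilon>0$ such that, near $\nu^\circ$,
$$F(u,\omega)\ge-\Phi+\epsilon|u|^2+\epsilon|\omega|.$$
In this neighborhood all non-flow counts have order $M$, and all flow counts are at most $\ell=M|\omega|$. Stirling's formula therefore gives
$$W(\nu)\le CM^{-|E|/2}(1+\ell)^{|E|}e^{M\Phi-\epsilon M|u|^2-\epsilon\ell}.$$
Summing over $u$ cancels the factor $M^{-|E|/2}$, and the number of integer circulations of mass $\ell$ is polynomial in $\ell$. So the permutations with $L\ge\ell_0$ have expected total weight at most
$$e^{M\Phi}\Big(C\sum_{\ell\ge\ell_0}(1+\ell)^Ce^{-\epsilon\ell}+o(1)\Big).$$
By Proposition 3, $e^{M\Phi}/Z$ is bounded in probability. Taking $\ell_0$ large shows that $L$ is bounded in probability, and taking $\ell_0=0$ shows the same for $Z/e^{M\Phi}$. This proves (a).

### B. The Cycle Lengths

Let $\kappa>1$. We first work under $\mathbb P_2$, where the type tends to $\nu^*\otimes\nu^*$ by Proposition 2.

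Fix an arc $ij$. Mark the half-edges above $\{i,j\}$ whose joint state is $(i\to j,\,0)$. Their number on each side, $m$, has order $M$ with high probability. Reveal all vertex states, and all edges except the matching of the marked half-edges. This determines $\sigma_2$. It also determines some complete long cycles of $\sigma_1$, together with $m$ paths that cover its other long cycles. The unrevealed matching joins these paths according to a uniform permutation in $S_m$.

We claim that the complete long cycles have total length $o(M)$ and that the longest path has length $o(M)$, in probability. Follow $\sigma_1$ from a uniformly chosen point on its long cycles. At each step, record the projected arc and the state of that edge under $\sigma_2$. For any fixed number of steps, this record converges to the finite Markov chain whose transitions are given by $\nu^*\otimes\nu^*$.

From every state, this chain can move to any successor arc with second state $0$. Indeed, all vertex states are active, and a third edge is available for the flow of $\sigma_2$. By irreducibility, the chain reaches the marked state almost surely. Hence for every $\epsilon>0$ there is $q$ such that, for large $M$, the expected number of long-cycle points that reach no marked edge within $q$ steps is at most $\epsilon M$. The claim follows.

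Let $y_1,\dots,y_m$ be the path lengths divided by $L$. Then $\sum_ly_l\to1$ and $\max_ly_l\to0$ in probability. Given the cycle sizes of the uniform permutation, a cycle of size $k$ uses a uniform $k$-subset of the paths. Its normalized length has mean $(k/m)\sum_ly_l$ and variance at most $(k/m)\sum_ly_l^2$. These variances sum to at most $\max_ly_l$. The ordered cycle sizes of a uniform permutation, divided by $m$, converge to $\mathrm{PD}(1)$ [25]. So the conditional law of the normalized long-cycle lengths of $\sigma_1$, given the revealed data, converges in probability to $\mathrm{PD}(1)$.

It remains to return to the uniform cover. Let $\psi$ be a continuous function of the ordered normalized lengths, in the product topology, with mean zero under $\mathrm{PD}(1)$. Since the revealed data determine $\sigma_2$, the expectation of $\psi(\sigma_1)\psi(\sigma_2)$ under $\mathbb P_2$ tends to zero. Write $\langle\psi\rangle$ for the conditional mean of $\psi(\sigma)$ given $\tilde G$. By Proposition 3,
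$$\mathbb E\big[Z^2\langle\psi\rangle^2\big]=o(\mathbb EZ^2)=o\big((\mathbb EZ)^2\big).$$
As $Z/\mathbb EZ$ has an almost surely positive limit, $\langle\psi\rangle\to0$ in probability. This completes the proof. ∎

## VII. REGULAR GRAPHS

**Corollary 1.** *Let $G$ be connected and $d$-regular with $d\ge3$. Let $\Theta$ be its adjacency matrix plus $\theta I$, with $\theta>0$. Cases (a), (b) and (c) of Theorem 1 occur for $\theta>d-2$, $\theta=d-2$ and $\theta<d-2$, respectively. In the last case,*
$$\varrho=\frac{d(d-1)(d-2-\theta)}{d^2(d-2)-2(d-1)\theta}.$$

*Proof.* The solution of (2) is constant, with $(d-1)(c^\circ)^2+\theta c^\circ=1$, and $\kappa=(d-1)c^\circ$. Thus $\kappa-1$ has the sign of $d-2-\theta$. For $\theta<d-2$, the equations (5) have the constant positive solution
$$c=\frac1{d-1},\qquad a^2=b^2=\frac{d-2-\theta}{(d-1)(d-2)}.$$
Proposition 1 and (6) give $\varrho=d(d-1)ab\big/\big(\theta+dc+d(d-1)ab\big)$, which is the stated value. ∎

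For the all-ones matrix, $\sigma$ is uniform among the permutations of $\tilde G$ that move every vertex by at most one step. The $4\times4$ all-ones matrix is exactly critical. For the $5\times5$ all-ones matrix, asymptotically $6/13$ of the points lie on macroscopic cycles.
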